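\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newcommand{\VCD}{\mathrm{VCD}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{The Price of Sequencing a Batch in Set Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A batch of set cover requests can always be served by putting it in some order and passing it to an online algorithm. We ask how much this loses when the order and the online algorithm are both chosen as well as possible. For fractional covers, the worst-case loss is governed by the VC-dimension of the batch. On $k$ batches of VC-dimension at most $z\ge1$, with no bound on the number of sets, the optimal competitive ratio of such a \textit{sequenced} algorithm is $\Theta(kz)$, against $k$ for general batched algorithms. On one batch and $m$ sets it is $\Theta(\min\{z,\log m/\log\log m\})$. The upper bounds are deterministic, allow arbitrary positive costs, and compare with the fractional optimum. The lower bounds hold for randomized algorithms and unit costs. For integral covers of one batch of $n$ elements, we obtain the same upper bound plus $O(\log n)$. Our online algorithm is told where each batch ends and reads information from the order of the elements. We do not consider running time.
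\end{abstract}

\section{Introduction}
\subsection{Background}
Let $\mathcal S$ be a family of $m$ subsets of a ground set $X$, each with a positive cost. In the \textit{online set cover problem} \cite{alon}, elements of $X$ are requested one at a time, and each must be covered on arrival by irrevocable purchases. When sets may be bought fractionally, the optimal competitive ratio is $\Theta(\log m)$ \cite{bn}.

Mart\'inez Mori and Samaranayake \cite{ms} introduced the \textit{batched set cover problem}, in which several elements are revealed together. They distinguish two kinds of algorithms. A `trivial' algorithm orders each batch by some mapping $f$ and then runs an online algorithm, as suggested by Bhawalkar et al.\ \cite{bgp}. A `dedicated' algorithm works with the whole batch. They argue that ordering a batch discards useful information when its VC-dimension is high, and support this by experiments with two primal-dual algorithms. Their theoretical results concern arbitrary batched algorithms, and so do not separate the two kinds.

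Two choices of $f$ are well understood. An arbitrary order gives the online problem. A uniformly random order of a single batch of $n$ elements gives the model of Gupta, Kehne and Levin \cite{gkl}. They obtain an integral $O(\log mn)$-competitive algorithm that runs in polynomial time, and show that even fractional algorithms have ratio $\Omega(\log n)$ on instances with $m=\Theta(n)$. Helpfully chosen orders have been studied in learning theory \cite{bkm,gk}, but we know of no such study for set cover.

\subsection{Contributions}
We ask what the best order can achieve. We call a mapping $f$ together with an online algorithm a \textit{sequenced algorithm}, and determine the optimal ratio of fractional sequenced algorithms on batches of VC-dimension at most $z\ge1$. For one batch, where a dedicated algorithm has ratio $1$, it is
\[
\Theta\Big(\min\Big\{z,\frac{\log m}{\log\log m}\Big\}\Big).
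\]
For $k$ batches and unrestricted $m$, where the best dedicated ratio is $k$, it is $\Theta(kz)$. This proves the intuition of \cite{ms} along with a converse: high VC-dimension can defeat every order, and nothing else can. For example, suppose that riders in the Euclidean plane must be assigned to pickup points within walking distance. The sets are then disks, so $z\le3$, and each batch can be sequenced at a constant multiple of its fractional optimum. We need no bound on the VC-dimension of $(X,\mathcal S)$ or of the union of the batches.

For integral covers of one batch, the same construction has ratio $O(\min\{z,\log m/\log\log m\}+\log n)$. This improves the dependence on $m$ given by a random order \cite{gkl}, although we make no claim about running time. We also show that a new online algorithm is needed: the trivial primal-dual algorithm of \cite{ms} has ratio $\Omega(\log m)$ under every order, already for $z=2$.

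The main work is the upper bound that is linear in $z$. The closest earlier technique is sample compression, which suggests presenting a small subset of the batch from which a cover can be reconstructed. This pays for every element of that subset. Moran and Yehudayoff \cite{my} gave compression schemes of size $2^{O(z)}$, and Cai et al.\ \cite{cai} recently obtained near-quadratic size. To our knowledge, the conjectured size $O(z)$ \cite{fw} remains open. We avoid this conjecture because an element that is already covered can be presented for free.

We begin as in \cite{my}, using nets and duality to find a fractional cover whose sets can each be named by $O(z)$ elements. We present these names in a random order, so that the sets named first cover most of the elements in later names. The names that are still not free then form a cheap cover of what remains, and we recurse. Finally, we encode the instructions for this process in the order of some elements that are cheap or already covered.

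\subsection{Organization}
Section~\ref{sec:pre} defines the model. Section~\ref{sec:frac} proves the lower bounds, and then constructs a cheap plan for presenting a batch. Section~\ref{sec:alg} turns the plan into a sequenced algorithm and proves the main theorems. Two auxiliary proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
The ground set $X$ is finite and totally ordered. The sets $S_1,\dots,S_m\in\mathcal S$ have costs $c_j>0$, and their union is $X$. For $W\subseteq X$, let $\tau(W)$ be the common value of the programs
\begin{align}
&\min\Big\{\sum_j c_jx_j \;:\; \sum_{j:\,i\in S_j}x_j\ge1\ \text{ for all } i\in W,\ \ x\ge0\Big\},\tag{LP 1}\label{lp1}\\
&\max\big\{y(W) \;:\; y(S_j\cap W)\le c_j\ \text{ for all } j,\ \ y\ge0\big\},\tag{LP 2}\label{lp2}
\end{align}
where $y(A)=\sum_{i\in A}y_i$. The \textit{coverage} of $i$ is $\sum_{j:i\in S_j}x_j$. Let $\kappa(i)=\tau(\{i\})$ be the least cost of a set containing $i$, and let $\kappa(A)=\sum_{i\in A}\kappa(i)$.

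An instance $I$ includes a sequence of nonempty batches $\beta_1,\dots,\beta_k\subseteq X$, fixed in advance. A batched algorithm starts from $x=0$. On seeing a batch and the set memberships of its elements, it increases $x$ until they all have coverage at least $1$. It is \textit{integral} if it keeps $x\in\{0,1\}^m$. It is \textit{$\rho$-competitive} if its expected cost is at most $\rho\cdot\OPT(I)$ for every $I$, where $\OPT(I)=\tau(\beta_1\cup\dots\cup\beta_k)$.

\begin{definition}[Sequenced Algorithm]
A sequenced algorithm is a pair $(f,\ALG^O)$. When a batch arrives, $f$ inspects it and lists each of its elements exactly once. The online component $\ALG^O$ receives the list one element at a time, along with the indices of the sets containing that element, and must cover it before receiving the next. It knows the costs and is told when a batch has ended. Both components may remember the past, and they may share random bits.
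\end{definition}

\begin{definition}[VC-dimension]
A set $B$ is shattered by $\mathcal S$ if each subset of $B$ equals $S\cap B$ for some $S\in\mathcal S$. We write $\VCD(\beta,\mathcal S)$ for the largest size of a shattered subset of $\beta$.
\end{definition}

Let $L_m$ be the least positive integer with $L_m!\ge m$, so that $L_m=\Theta(\log m/\log\log m)$. All implied constants are absolute. We use the $\varepsilon$-net theorem with $\varepsilon=1/2$.

\begin{lemma}[Haussler and Welzl \cite{hw}; see also \cite{behw}]\label{lem:net}
There is a positive integer $C_0$ with the following property. Let $\mathcal R$ be a family of subsets of a finite nonempty set $A$ with $\VCD(A,\mathcal R)\le z$, and let $y\ge0$ be weights on $A$. Then some nonempty set of at most $C_0(z+1)$ elements of $A$ meets every $R\in\mathcal R$ with $y(R)>y(A)/2$.
\end{lemma}

\section{Fractional Sequenced Set Cover}\label{sec:frac}
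\subsection{Shattered Batches}
We use instances in which each element reveals one coordinate of a hidden optimal set. Such instances are standard in online set cover; see, e.g., \cite{alon}. What has to be shown is that the order reveals little about the other coordinates.

Fix $k,z\ge1$ and $N\ge2$, and let $n=kz$. Let $X=[n]\times[N]$, and call $\{q\}\times[N]$ the $q$th \textit{column}. For each $h\in[N]^n$ there is a set $S_h=\{(q,h_q):q\in[n]\}$ of cost $1$. In the instance $I(h)$, the $t$th batch is $\{(q,h_q):(t-1)z<q\le tz\}$. Each batch is shattered, so its VC-dimension is $z$. Moreover, $\OPT(I(h))=1$.

\begin{lemma}\label{lem:count}
Let $0<\delta<1$ and $g\in[n]$. A deterministic sequenced algorithm pays less than $(1-\delta)(n-g+1)$ on at most a fraction $(2z)^n\big(n/(\delta N)\big)^g$ of the instances $I(h)$. This holds even if $\ALG^O$ knows $(X,\mathcal S)$, $k$ and $z$.
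\end{lemma}
\begin{proof}
Suppose the algorithm pays less than this amount on $I(h)$. Call a step \textit{anticipated} if its element had coverage at least $\delta$ before arriving. Every other step costs more than $1-\delta$, so at least $g$ steps are anticipated. The coverages in a column sum to the current cost, which is below $n$. Hence a column never has more than $n/\delta$ elements of coverage at least $\delta$.

We describe $h$ by the following data:
\begin{enumerate}
\item the order in which the columns appear ($(z!)^k\le z^n$ choices);
\item a set of $g$ anticipated steps (at most $2^n$ choices);
\item for each of these steps, the index of the arriving element among the elements of its column with coverage at least $\delta$ (at most $(n/\delta)^g$ choices);
\item the values $h_q$ that arrive in the other steps ($N^{n-g}$ choices).
\end{enumerate}
The state of $\ALG^O$ depends only on the elements it has received. We can therefore simulate it from these data and recover $h$. Dividing the number of descriptions by $N^n$ gives the claim. \qed
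\end{proof}

\begin{lemma}\label{lem:lower}
On batches of VC-dimension at most $z\ge1$ with unit costs, every randomized fractional sequenced algorithm has competitive ratio
\begin{enumerate}
\item[i)] $\Omega(\min\{z,L_m\})$ for one batch and $m$ sets;
\item[ii)] at least $kz$ for $k$ batches and unrestricted $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $h$ uniformly at random. By averaging over the random bits, it suffices to bound the expected cost of a deterministic algorithm. For \textit{ii}), apply Lemma~\ref{lem:count} with $g=1$, let $N\to\infty$, and then let $\delta\to0$.

For \textit{i}), take $k=1$, $\delta=1/2$, $g=\lceil z/2\rceil$ and $N=32z^3$. The fraction in Lemma~\ref{lem:count} is at most $(2z)^z(16z^2)^{-z/2}\le1/2$. The other instances cost at least $z/4$, so the expected cost is at least $z/8$. This uses $(32z^3)^z$ sets. Given $m\ge32$, use the largest $z'\le z$ with $(32z'^3)^{z'}\le m$, and pad the family with empty sets. Then $z'=\Omega(\min\{z,L_m\})$. For $m<32$ the claim is trivial. \qed
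\end{proof}

\subsection{Batches of Bounded VC-Dimension}\label{sec:plans}
Fix a batch $\beta$, let $z=\VCD(\beta,\mathcal S)$, and put
\[
s=\min\{C_0(z+1),\,L_m\}.
\]
We first explain how a few elements can name a set. Let $K$ be a nonempty tuple of distinct elements. Its \textit{rank} $\pi(K)\in\{1,\dots,|K|!\}$ is its position in the lexicographic list of all orderings of its entries. Thus an increasing tuple has rank $1$.

\begin{definition}[Key]
Sort the sets that contain all entries of $K$ by increasing cost, breaking ties by index. If there are at least $\pi(K)$ of them, then $K$ is a key, $S(K)$ is the $\pi(K)$th of them, and $c(K)$ is its cost. We say that $K$ covers the elements of $S(K)$. A short key in $W$ is a key with at most $s$ entries, all of them in $W$.
\end{definition}

An online algorithm can identify $S(K)$ once the entries of $K$ have arrived. A key covers its own entries, and $\kappa(i)\le c(K)$ whenever $K$ covers $i$.

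\begin{lemma}\label{lem:key}
Let $W\subseteq\beta$, let $y\ge0$ be weights on $W$, and let $S_j$ meet $W$. There is a short key $K$ in $W$ with $c(K)\le c_j$ and $y(S(K)\cap W)\ge y(S_j\cap W)/2$.
\end{lemma}
\begin{proof}
Let $A=S_j\cap W$. If $|A|\le s$, let $K$ list $A$ in increasing order. Then $S(K)$ is a cheapest set containing $A$.

If $|A|>s$ and $s=L_m$, take any $s$ elements of $A$. At most $m\le s!$ sets contain them, and $S_j$ is one of these. So some ordering $K$ has $S(K)=S_j$.

Otherwise $s=C_0(z+1)$. The family $\{A\setminus S:S\in\mathcal S\}$ has VC-dimension at most $z$ on $A$. Let $K$ list a net from Lemma~\ref{lem:net} in increasing order. Then $S(K)$ is a cheapest set containing the net, so $c(K)\le c_j$. Since $A\setminus S(K)$ misses the net, its weight is at most $y(A)/2$. \qed
\end{proof}

By duality, Lemma~\ref{lem:key} gives a fractional cover of $W$ by short keys at cost at most $2\tau(W)$. We will have to describe such a cover, so we want it to have few keys. The next lemma achieves this by setting aside some elements. It is proved in the Appendix.

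\begin{lemma}\label{lem:sparse}
Let $\emptyset\ne W\subseteq\beta$ and $\lambda\ge1$. There are a set $F\subseteq W$, a family $\mathcal K$ of short keys in $W$, and weights $v_K>0$ such that
\[
|\mathcal K|\le\frac{4|W|}{\lambda},\qquad \sum_{K\in\mathcal K}v_K\,c(K)\le16\,\tau(W),\qquad \kappa(F)\le32\lambda\,\tau(W),
\]
and the keys of $\mathcal K$ that cover any given $i\in W\setminus F$ have total weight at least $1$.
\end{lemma}

Paying for all entries of these keys is too expensive, since a key of tiny weight may still have $s$ entries. We need an order in which earlier keys pay for later ones.

\begin{definition}[Plan]
A plan for $W\subseteq\beta$ is a listing of $W$ together with a family of short keys in $W$ with weights $\omega_K>0$. An element $i$ is prepaid if the keys that cover $i$, and whose entries all precede $i$, have total weight at least $1$. Otherwise $i$ is a seed. The size of the plan is its number of keys. Its cost is $\sum_K\omega_Kc(K)+\kappa(\text{seeds})$.
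\end{definition}

Plans for disjoint sets can be concatenated. The sizes add, and the cost is at most the sum of the costs.

The next lemma is the central step. It uses exponential clocks, a known device for rounding fractional covers \cite{bns}, to decide the order.

\begin{lemma}\label{lem:round}
Let $\emptyset\ne W\subseteq\beta$ and $\lambda\ge s$.
\begin{enumerate}
\item[i)] There is $W'\subseteq W$ with $\tau(W')\le\tau(W)/4$ such that $W\setminus W'$ has a plan of size at most $4|W|/\lambda$ and cost $O(\lambda)\,\tau(W)$.
\item[ii)] The set $W$ has a plan with all weights equal to $1$, size at most $4|W|/\lambda$ and cost $O(\lambda+\log|W|)\,\tau(W)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $F$, $\mathcal K$ and $v$ from Lemma~\ref{lem:sparse}, and let $V=\sum_Kv_Kc(K)\le16\tau(W)$. Give each $K\in\mathcal K$ an independent exponential clock $\theta_K$ of rate $v_K$. For a threshold $T>0$ chosen below, call $K$ \textit{early} if $\theta_K\le T$. List the following groups in turn, always skipping elements that are already listed:
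\begin{enumerate}
\item[(a)] the elements of $F$;
\item[(b)] the entries of the early keys, key by key in increasing order of $\theta_K$;
\item[(c)] the elements of $W$ covered by an early key.
\end{enumerate}
Let $P$ be the set listed so far. Call $K\in\mathcal K$ \textit{available} if all its entries lie in $P$. Early keys are available. Finish the list with
\begin{enumerate}
\item[(d)] the elements of $W$ covered by available keys of total $v$-weight at least $1/2$.
\end{enumerate}
Let $W'$ be the set of unlisted elements. Give weight $1$ to each early key and weight $2v_K$ to each other available key. This is a plan for $W\setminus W'$ of size at most $|\mathcal K|$.

\textit{Cost.} The elements in (c) are prepaid by early keys. An element in (d) is covered by no early key, so the doubled weights prepay it. Now suppose that $i$ is listed in (b) as an entry of $K$. If a key with a smaller clock covers $i$, then that key is early and all its entries precede $i$, so $i$ is prepaid. Thus $i$ can be a seed only if $K$ has the smallest clock among the keys covering $i$. Since $i\notin F$, these keys have total rate at least $1$, and this event has probability at most $v_K$. The expected $\kappa$-cost of the seeds in (b) is therefore at most
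\[
\sum_{K\in\mathcal K}\ \sum_{i\text{ an entry of }K}v_K\,\kappa(i)\le sV.
\]
A key is early with probability at most $Tv_K$. Altogether,
\begin{equation}\label{eq:cost}
\mathbb E[\text{cost}]\le\kappa(F)+(s+T+2)V=O(\lambda+T)\,\tau(W).
\end{equation}

\textit{Remainder.} Elements of $F$ always lie in $P$. Any other element lies in $P$ unless all the keys covering it have clocks above $T$. Hence
\begin{equation}\label{eq:miss}
\Pr[i\notin P]\le e^{-T}\qquad\text{for every }i\in W,
\end{equation}
and each key is unavailable with probability at most $se^{-T}$. Every element of $W'$ is covered by unavailable keys of total $v$-weight more than $1/2$. Doubling the weights of the unavailable keys thus gives a fractional cover of $W'$, and
\[
\mathbb E[\tau(W')]\le2se^{-T}V\le32se^{-T}\tau(W).
\]

For \textit{i}), take $T=\ln(512s)=O(\lambda)$. By Markov's inequality, $\tau(W')>\tau(W)/4$ with probability at most $1/4$, and the cost exceeds twice the bound in \eqref{eq:cost} with probability at most $1/2$. Some outcome avoids both events.

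For \textit{ii}), take $T=\ln(4|W|)$. By \eqref{eq:miss}, $P\ne W$ with probability at most $1/4$. So some outcome has $P=W$ and cost at most twice the bound in \eqref{eq:cost}. Group (d) is then empty, and we keep only the early keys. The bound \eqref{eq:cost} applies equally to this smaller plan, since our estimate for the seeds in (a)--(c) used only early keys. \qed
\end{proof}

\begin{lemma}\label{lem:plan}
For $\lambda\ge s$, every $W\subseteq\beta$ has a plan of size at most $8|W|/\lambda$ and cost $O(\lambda)\,\tau(W)$.
\end{lemma}
\begin{proof}
Let $W_0=W$. While $W_p\ne\emptyset$, apply part \textit{i}) of Lemma~\ref{lem:round} to $W_p$ with parameter $2^p\lambda$, and let $W_{p+1}$ be the remainder. Then $\tau(W_p)\le4^{-p}\tau(W)$. The process stops, because $\tau$ is at least $\min_jc_j$ on nonempty sets. The concatenated plan has size at most $\sum_p4|W|/(2^p\lambda)\le8|W|/\lambda$. Its cost is at most $\sum_pO(2^p\lambda)\,4^{-p}\tau(W)=O(\lambda)\,\tau(W)$. \qed
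\end{proof}

\section{Sequenced Algorithms}\label{sec:alg}
\subsection{Description}
One might hope to keep the primal-dual algorithm of \cite{bn} and optimize only the order. The following lemma, proved in the Appendix, rules this out for the version $\ALG^{B,T}$ used in \cite{ms}.

\begin{lemma}\label{lem:trivial}
For infinitely many $m$, there is an instance with $m$ sets of unit cost and one batch of VC-dimension at most $2$ on which $\ALG^{B,T}$ has ratio $\Omega(\log m)$ for every mapping $f$.
\end{lemma}

Our online component instead executes a plan, which it must learn from the order alone. We use two conventions.

A \textit{header} of length $\ell\ge2$ lists $\ell$ elements in increasing order, except that the smallest is moved to the end. The online component recognizes the end of a header as the first descent within it, and so learns $\ell$.

For $r\ge20$, let $R=16(r+1)$. An \textit{$r$-program} is a string of length $\lfloor r/3\rfloor$ over $\{0,\dots,R\}$. It is read as a sequence of instructions followed by zeros. An instruction consists of one or more nonzero symbols, called \textit{positions}, then a zero, and then a nonzero symbol $w$, which stands for the weight $w/R$. Since $16r+17\le(r/e)^3$ for $r\ge20$, the number of $r$-programs is at most
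\[
(16r+17)^{r/3}\le(r/e)^r\le r!.
\]
We let a tuple of $r$ elements with rank $p$ represent the $p$th $r$-program in lexicographic order. Thus any $r$ elements can be ordered to represent any $r$-program.

The online component is Algorithm~\ref{alg}. To \textit{buy $\omega$ units} of $S_j$ is to replace $x_j$ by $\min\{1,x_j+\omega\}$. Data that do not have the expected form trigger no purchase. When a batch ends, the algorithm keeps $x$ and returns to its first line. The rule in the comment ensures feasibility for every order. The algorithm does not need to know $z$ or the size of the batch.

\begin{algorithm}[ht]
\tcc{At all times: if an arriving element has coverage below 1, buy one unit of a cheapest set containing it.}
\Repeat{$\ell$ is odd}{
 read a header, and let $\ell$ be its length\;
 read the next $\lfloor\ell/2\rfloor$ elements as a tuple $K$\;
 \lIf{$\ell$ is even}{buy one unit of $S(K)$}
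}
decode the $\lfloor\ell/2\rfloor$-program represented by $K$\;
\ForEach{further element of the batch, at positions $1,2,\dots$}{
 \ForEach{instruction whose largest position has just been filled}{
  let $K'$ be the tuple of elements at its positions, and $\omega$ its weight\;
  buy $\omega$ units of $S(K')$\;
 }
}
\caption{The online component, on one batch.}\label{alg}
\end{algorithm}

\subsection{Analysis}
\begin{theorem}\label{thm:upper}
For arbitrary positive costs, there is a deterministic fractional sequenced algorithm that spends
\[
O\big(\min\{\VCD(\beta,\mathcal S)+1,\ L_m\}\big)\cdot\tau(\beta)
\]
on each batch $\beta$. There is also a deterministic integral sequenced algorithm for which the same bound holds with an additional term $O(\log|\beta|)\cdot\tau(\beta)$.
\end{theorem}
\begin{proof}
We construct a mapping $f$ for Algorithm~\ref{alg}. Let $n=|\beta|$ and $\tau=\tau(\beta)$, and let $s$ be as in Section~\ref{sec:plans}. Purchases from earlier batches only increase coverage, so the estimates below hold regardless of them. If $n<320$, list $\beta$ in increasing order. No header is completed, and the cost is at most $\kappa(\beta)\le320\tau$. For $n\ge320$, the list has three stages.

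\textit{Stage 1: making many elements inexpensive.} Call $i\in\beta$ \textit{cheap} if $\kappa(i)\le24s\tau/n$. The cheap elements have total $\kappa$-cost at most $24s\tau$. Initially, let $U$ consist of the other elements. Repeat the following while $|U|>n/2$.

Averaging over an optimal fractional cover of $\beta$ gives a set $S_j$ with
\[
\frac{|S_j\cap U|}{c_j}\ge\frac{|U|}{\tau}>\frac{n}{2\tau}.
\]
This set contains an element that is not cheap. Hence $c_j>24s\tau/n$, and so $|S_j\cap U|>12s$. Apply Lemma~\ref{lem:key} to $U$ with unit weights. It gives a short key $K$ in $U$ for which $D=S(K)\cap U$ satisfies
\[
|D|\ge\frac{|S_j\cap U|}{2}>6s,\qquad c(K)\le c_j\le\frac{4\tau|D|}{n}.
\]
List a header made of $2|K|$ elements of $D$ that are not entries of $K$. Then list $K$, and remove $D$ from $U$. Algorithm~\ref{alg} buys one unit of $S(K)$, which covers $D$.

The sets $D$ are disjoint, so the costs $c(K)$ sum to at most $4\tau$. Each iteration lists at most $3s$ elements, all in $S(K)$. The stage therefore costs at most $4(3s+1)\tau$.

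\textit{Stage 2: sending the plan.} Now $|\beta\setminus U|\ge n/2$. No cheap element has been listed, and at most half of each set $D$ has been listed. So at least $n/4$ unlisted elements are cheap or already covered. Let $r=\lfloor n/16\rfloor\ge20$, and reserve $3r+1\le n/4$ of these elements. Let $W$ consist of all unlisted elements that are not reserved.

Lemma~\ref{lem:plan} with $\lambda=1440s$ gives a plan for $W$ of size $q\le n/(180s)$ and cost $O(s\tau)$. With $R=16(r+1)>n$, replace each weight $\omega_K$ by
\[
\min\{1,\ \lfloor2R\omega_K\rfloor/R\},
\]
and discard the keys whose new weight is zero. Consider a family of keys whose old weights sum to at least $1$. Either one of its new weights equals $1$, or its new weights sum to at least $2-q/R\ge1$. So prepaid elements stay prepaid, and the cost of the plan at most doubles.

Write one instruction for each key, giving its weight and the positions of its entries in the listing of $W$. The total length is at most
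\[
(s+2)q\le\frac{n}{60}\le\Big\lfloor\frac{n}{48}\Big\rfloor=\Big\lfloor\frac r3\Big\rfloor.
\]
Padding with zeros gives an $r$-program. List $2r+1$ reserved elements as a header. Then list the other $r$ in the order that represents this program. Among the reserved elements only cheap ones can be uncovered, so the stage costs at most $24s\tau$.

\textit{Stage 3: executing the plan.} List $W$ in the order of the plan. Algorithm~\ref{alg} buys each $S(K)$ in the prescribed amount as soon as the entries of $K$ have arrived. Every prepaid element is therefore covered on arrival, and a seed $i$ costs at most $\kappa(i)$. The stage costs at most the cost of the plan, which is $O(s\tau)$.

The total is $O(s\tau)$. The mapping $f$ can be made deterministic by searching the finitely many orders of $\beta$ for one that minimizes the cost of Algorithm~\ref{alg} on this batch.

For the integral algorithm, use the plan from part \textit{ii}) of Lemma~\ref{lem:round} in Stage 2, with the same $\lambda$. Its weights equal $1$ and are unchanged by rounding, so every purchase is integral. The total is then $O(s+\log n)\,\tau$, and the search is restricted to orders that keep $x$ integral. \qed
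\end{proof}

\begin{theorem}\label{thm:main}
Let $z\ge1$, and consider instances with positive costs in which every batch has VC-dimension at most $z$. The optimal competitive ratio of fractional sequenced algorithms, deterministic or randomized, is
\begin{enumerate}
\item[i)] $\Theta(\min\{z,L_m\})$ for one batch and $m$ sets;
\item[ii)] $\Theta(kz)$ for $k$ batches and unrestricted $m$.
\end{enumerate}
The upper bounds can be attained with an online component that is $O(\log m)$-competitive under every order. For general fractional batched algorithms, the optimal ratios in the two cases are $1$ and $k$.
\end{theorem}
\begin{proof}
The lower bounds are Lemma~\ref{lem:lower}. The upper bounds follow from Theorem~\ref{thm:upper}, since $\tau(\beta_t)\le\OPT(I)$ for every $t$.

For the guarantee under every order, we use a standard way of combining two algorithms. Simulate Algorithm~\ref{alg} and the $O(\log m)$-competitive fractional online algorithm of \cite[Section 4.2]{bn}. After each element, replace $x$ by its coordinatewise maximum with the simulated solution that is currently cheaper. The final $x$ is at most the sum of the last solutions adopted from the two simulations. Each of these costs at most the smaller of the two final costs. We thus keep both guarantees, up to a factor of $2$.

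Finally, a batched algorithm can buy an optimal cover of each batch, which gives ratio at most $k$. On singleton batches every batched algorithm is sequenced. So the instances of Lemma~\ref{lem:lower} with $z=1$ show that $k$ cannot be improved. \qed
\end{proof}

We leave two questions open: the joint dependence on $k$ and $m$, and whether an integral sequenced algorithm can be $O(z)$-competitive on one batch against the integral optimum.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:sparse}}
\begin{proof}
Write $\tau=\tau(W)$. Consider the covering program for $W$ with one variable $u_K$, of cost $c(K)$, for each short key $K$ in $W$. It is feasible because single elements are keys. Let $y$ be feasible for its dual. For every $S_j$ that meets $W$, Lemma~\ref{lem:key} gives a short key $K$ with
\[
y(S_j\cap W)\le2y(S(K)\cap W)\le2c(K)\le2c_j.
\]
So $y/2$ is feasible for \eqref{lp2}. By duality, the program has a solution $u$ with $\sum_Ku_Kc(K)\le2\tau$.

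From now on, consider only keys with $u_K>0$. Define
\[
a_i=\sum_{K:\,i\in S(K)}u_K\ge1,\qquad b_K=\sum_{i\in S(K)\cap W}\frac1{a_i}>0,\qquad p_K=\min\Big\{1,\frac{u_Kb_K}{\lambda}\Big\}.
\]
Exchanging sums shows that $\sum_Ku_Kb_K=|W|$. Put each $K$ in $\mathcal K$ independently with probability $p_K$, and set $v_K=2u_K/p_K$. Then
\[
\mathbb E|\mathcal K|\le\frac{|W|}{\lambda},\qquad \mathbb E\sum_{K\in\mathcal K}v_Kc(K)\le4\tau.
\]

Let $Z_i=\sum_{K\in\mathcal K:\,i\in S(K)}u_K/p_K$ and $F=\{i\in W:Z_i<1/2\}$. Every $i\in W\setminus F$ is covered by keys of total weight $2Z_i\ge1$. We have $\mathbb EZ_i=a_i$, and keys with $p_K=1$ contribute no variance. Hence
\[
\mathrm{Var}\,Z_i\le\sum_{K:\,i\in S(K)}\frac{\lambda u_K}{b_K}.
\]
Since $a_i\ge1$, Chebyshev's inequality gives $\Pr[i\in F]\le4\,\mathrm{Var}\,Z_i/a_i^2\le4\,\mathrm{Var}\,Z_i/a_i$. Therefore
\[
\mathbb E\,\kappa(F)\le4\lambda\sum_K\frac{u_K}{b_K}\sum_{i\in S(K)\cap W}\frac{\kappa(i)}{a_i}\le4\lambda\sum_Ku_Kc(K)\le8\lambda\tau.
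\]
Each of the three quantities in the lemma exceeds four times our bound on its expectation with probability at most $1/4$. So some outcome satisfies all three inequalities. \qed
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:trivial}}
\begin{proof}
When $i$ arrives, $\ALG^{B,T}$ raises $y_i$ continuously from $0$ until $i$ is covered, while keeping
\[
x_j=\frac1d\Big[(1+d)^{y(S_j)/c_j}-1\Big].
\]
Here $d$ is the largest number of sets containing a requested element.

Let $d\ge6$ and $n=\lfloor\log_3(d/2)\rfloor$. Take a batch of $n$ elements and one set that contains them all. For each element, add $d-1$ \textit{private} sets that meet the batch in that element alone. All costs are $1$. Then $m=1+n(d-1)$, the optimum is $1$, and no three elements of the batch are shattered.

The private sets of $i$ have total value at most $1$, so $(1+d)^{y_i}\le1+d/(d-1)\le3$. Whatever the order, the common set therefore ends with value at most $3^n/d\le1/2$. The private sets of each element must supply the other half of its coverage. The cost is thus at least $n/2=\Omega(\log m)$. \qed
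\end{proof}

\end{document}
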